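# The Complexity of the Fairness-Performance Pareto Front, for Every Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The fairness-performance Pareto front records the best prediction loss that a representation can attain at each level of fairness. Kozdoba, Perets and Mannor asked how the cost of evaluating it must grow with the number of labels and of sensitive groups, when the Bayes optimal classifier is known. We answer this question separately for every bounded loss. The answer is governed by the *quantization number* $N$ of the loss: the number of values that an unconstrained representation needs in order to lose at most $\varepsilon$.

With $m$ groups and $L$ labels, the sample complexity of the front is $mN$, up to logarithmic factors and powers of $1/\varepsilon$. The logarithm of the running time is $\log N$, up to powers of $\log L$ and $1/\varepsilon$. One algorithm attains this for all losses, and under the non-uniform Exponential Time Hypothesis no specialised method does better for any loss. Both lower bounds hold at an accuracy that is finer by a logarithmic factor.

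It follows that a loss has a quasi-polynomial algorithm for many groups exactly when it has a quasi-polynomial estimator for two groups. Accuracy and the Brier score have both. The log loss has neither, and requires $e^{\Theta(L)}$ samples already for two groups and constant accuracy.

## 1 Introduction

Forcing a representation to hide a sensitive attribute usually makes it less useful for prediction. The optimal form of this trade-off, the Pareto front, is the natural benchmark for methods that learn fair representations (Zemel et al., 2013; Madras et al., 2018).

Kozdoba, Perets and Mannor (2025) showed that the front can be approximated without training a representation, for any concave performance measure. They map each data point to its Bayes posterior, discretize the simplex of posteriors, and solve a concave minimisation problem. Their work concentrates on two groups and two labels, and a grid on the simplex grows exponentially with the number of labels. They close by asking how scalable Pareto estimation can be made in the numbers of labels and groups, with controlled error and with the Bayes classifier given.

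A worst case over all losses would say little here. For accuracy the front is a small linear program, and one hard loss tells us nothing about another. We therefore determine the complexity of each loss individually.

Let $h$ be the Bayes risk of a loss with values in $[0,1]$. Let $N=N_h(\varepsilon)$ be the least number such that every data distribution has an $N$-valued representation that loses at most $\varepsilon$ in performance. Fairness plays no part in this definition. Put $\delta=c\varepsilon/\log(L/\varepsilon)$. Omitting lower order terms, our bounds are as follows.

| | Sufficient for accuracy $O(\varepsilon)$ | Necessary for accuracy $\delta$ |
|---|---|---|
| Samples | $mN/\varepsilon^2$ | $\varepsilon\, mN/\mathrm{polylog}(mNL/\varepsilon)$ |
| Time | $\mathrm{poly}(\text{input})\cdot(2N)^{O(\delta^{-4})}$ | $N^{\delta^4/\mathrm{polylog}(L/\varepsilon)}$ |

The main difficulty is that the lower bounds must hold for an arbitrary concave function, about which we know only that it is hard to quantize. We prove two structural theorems that turn this into usable information. The first finds about $N$ posteriors, any two of which are costly to merge. This makes estimation hard. The second finds a single posterior at which the plug-in estimate of $h$ is still biased after about $\log N$ samples. We show that this bias is enough to encode graph colouring in the front.

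Our contributions are thus: **(a)** an equivalence between three measures of the complexity of a concave function; **(b)** nearly matching sample bounds for the front of every loss; **(c)** an algorithm with certified error, and a hardness theorem showing that its exponent is optimal for every loss, up to the factors above.

Section 2 reviews earlier work. Section 3 contains the structural results, and Section 4 the complexity bounds. Section 5 treats standard losses, and Section 6 discusses limitations. The proofs are in the Supplementary Material.

## 2 Literature and Prior Work

We use the model of Kozdoba et al. (2025), with any number of groups. For accuracy, Xian et al. (2023) reduce multi-class, multi-group fair classification to a linear program and give sample bounds. Sharma et al. (2026) estimate the binary fairness-accuracy front from soft labels, which is also our observation model. For squared loss, perfect fairness is a Wasserstein barycenter problem (Chzhen et al., 2020), and barycenters are NP-hard in growing dimension (Altschuler and Boix-Adserà, 2022). Each of these complexity results concerns a particular loss.

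In information design, Cheng et al. (2015) give sufficient conditions on an objective for approximation schemes, together with hard examples. Ravi (2026) studies the complexity of optimal locally private channels for several classes of utilities. Merging signals that share a Bayes action, as in Lemma 3.1 below, is standard in that literature (Kamenica and Gentzkow, 2011). We know of no earlier lower bound on the complexity of the front that applies to every loss.

Several of our tools have precedents. For entropy, the quantization number is studied as the cost of channel degrading, where Kartowsky and Tal (2017) use greedy merging. Theorem 3.1 is in the spirit of duality theorems for metric entropy (Artstein et al., 2004). Bernstein polynomials were used for optimisation on the simplex by de Klerk et al. (2006), and to describe plug-in bias by Jiao et al. (2017). Our algorithm uses the multiplicative weights simulation argument of Trevisan et al. (2009) and Hardt and Rothblum (2010). The lower bounds rely on tolerant distribution testing (Canonne et al., 2022) and on quasi-linear PCPs (Dinur, 2007).

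## 3 Structure of Concave Performance Measures

Throughout, $L,m\ge2$, $0<\varepsilon\le1/2$, logarithms are natural, and
$$\Lambda=\log(L/\varepsilon).$$
The letters $c,C$ denote positive constants that may change between occurrences. They never depend on the loss or on $L,m,\varepsilon$.

### 3.1 Problem Setting

Let $\Delta$ be the simplex of distributions on the labels $[L]$, with vertices $e_y$. A *loss* is a nonempty compact set $K\subset[0,1]^L$ of *actions*, where $\ell\in K$ costs $\ell(y)$ on label $y$. Its Bayes risk and regret are
$$h(p)=\min_{\ell\in K}\langle p,\ell\rangle,\qquad R(\ell,p)=\langle p,\ell\rangle-h(p).$$
We fix a measurable choice $\ell_p$ of a minimiser. The function $h$ is concave, and $|h(p)-h(p')|\le\|p-p'\|_{TV}$. Every Lipschitz concave function has this form after an affine rescaling.

Let $A\in[m]$ be the group and $Y$ the label. Let $X\in\Delta$ be the output of the Bayes classifier, that is, the law of $Y$ given the features and $A$. A representation $Z$ is a randomized function of the features and $A$, so the law of $Y$ given $Z$ is
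$$p_Z=\mathbb E[X\mid Z].$$
Hence only the joint law of $(A,X,Z)$ matters. This is the Factorization Lemma of Kozdoba et al. (2025). We therefore describe the data by the law $P$ of $(A,X)$, with group weights $\alpha_a$ and conditional laws $P_a$.

A representation is *$\gamma$-fair* if its conditional laws in any two groups of positive weight are within $\gamma$ in total variation. The Pareto front is
$$E_P(\gamma)=\inf\{\mathbb E\,h(p_Z): Z\text{ is }\gamma\text{-fair}\}.$$

A *menu* is a nonempty finite set $Q\subset K$. Put $R(Q,p)=\min_{\ell\in Q}R(\ell,p)$ and
$$E_P^Q(\gamma)=\inf\{\mathbb E\langle X,Z\rangle: Z\text{ is }\gamma\text{-fair and takes values in }Q\}.\tag{1}$$
For finitely supported $P$, this is a linear program in the transition probabilities, with one slack variable for each action and pair of groups.

**Lemma 3.1.** *For every menu $Q$ and every $\gamma$-fair $Z$,*
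$$E_P(\gamma)\le E_P^Q(\gamma)\le \mathbb E\,h(p_Z)+\mathbb E\,R(Q,p_Z).$$

**Definition 3.1.** The *quantization number* $N_h(\varepsilon)$ is the least $N$ such that every distribution $\pi$ on $\Delta$ has a menu $Q$ with $|Q|\le N$ and $\mathbb E_{p\sim\pi}R(Q,p)\le\varepsilon$.

This agrees with the description in the introduction, since an $N$-valued representation has at most $N$ Bayes actions $\ell_{p_Z}$. Taking one action from each occupied cell of a grid on $[0,1]^L$ gives $N_h(\varepsilon)\le(2/\varepsilon)^L$.

### 3.2 The Packing Theorem

The cost of merging two posteriors is the Jensen gap
$$J(p,p')=h\Big(\frac{p+p'}2\Big)-\frac{h(p)+h(p')}2=\min_{\ell\in K}\frac{R(\ell,p)+R(\ell,p')}2.\tag{2}$$
Let $M_h(\delta)$ be the largest number of points of $\Delta$ whose pairwise gaps all exceed $\delta$. It is finite by compactness.

**Theorem 3.1 (Packing).** *For every loss,*
$$\tfrac12M_h(2\varepsilon)\le N_h(\varepsilon)\le C\Lambda\,M_h(c\varepsilon/\Lambda).$$

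Thus, whenever many actions are needed, pairs of posteriors already witness it. No triangle inequality for $J$ is assumed, and the dimension enters only logarithmically.

### 3.3 The Bias Theorem

Let $\hat q_k$ be the empirical distribution of $k$ independent labels drawn from $q$. The Bernstein polynomial of $h$ and the worst plug-in bias are
$$B_k(q)=\mathbb E\,h(\hat q_k),\qquad b_h(k)=\max_{q\in\Delta}\big(h(q)-B_k(q)\big).$$
By concavity, $B_k\le h$.

**Theorem 3.2 (Bias).** *For every loss and every $k\ge1$:*

*(a) $b_h(k)\le\varepsilon+\sqrt{\log N_h(\varepsilon)/(2k)}$.*

*(b) If $b_h(k)\le\varepsilon/2$, then $\log N_h(\varepsilon)\le65\,k\,\varepsilon^{-2}\log^2L$.*

So $\log N_h$ is, up to powers of $\log L$ and $1/\varepsilon$, the sample size at which the bias becomes small. The proof of (b) is constructive and gives our algorithm. Its contrapositive starts the hardness reduction.

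## 4 The Complexity of the Pareto Front

### 4.1 Sample Complexity

Let $\mathrm{Samp}_h(m,\varepsilon)$ be the least number of independent draws of $(A,X)$ from which some estimator recovers $E_P$ within $\varepsilon$, uniformly in $\gamma$, with probability at least $0.9$ for every $P$.

**Theorem 4.1.** *Fix any loss and let $N=N_h(\varepsilon)$.*

*(a) $\mathrm{Samp}_h(m,2\varepsilon)\le CmN/\varepsilon^2$.*

*(b) For $0<\delta<1$ and every integer $1\le M\le M_h(\delta)$,*
$$\mathrm{Samp}_h(m,c\delta)\ge\frac{c\,\delta\,mM}{\log(mM)}-C(m+\delta^{-2}).$$
*In particular,*
$$\mathrm{Samp}_h(m,c\varepsilon/\Lambda)\ge\frac{c\,\varepsilon\,mN}{\Lambda^2\log(mN)}-C\Big(m+\frac{\Lambda^2}{\varepsilon^2}\Big).$$

*(c) If $m\ge CL/\varepsilon^2$ and $N\ge C\log(2/\varepsilon)$, then*
$$\mathrm{Samp}_h(m,\varepsilon/32)\ge c\sqrt{mN/\log(2/\varepsilon)}.$$

The lower bounds are unconditional and hold for the single value $E_P(0)$. Part (b) includes a binary sensitive attribute. Part (c) removes the logarithm from the accuracy when there are many groups, at the price of a square root.

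### 4.2 The Full Algorithm

The algorithm uses the loss only through an oracle $q\mapsto\ell_q$, which also gives $h(q)$. It does not need to know $N_h$.

**Algorithm 1.** Set $\eta=\varepsilon/4$. For $k=1,2,\dots$ perform the following steps.

**Step 1.** For each $w\in[L]^{k-1}$, form the vector
$$y\mapsto k\,h\big((e_y+e_{w_1}+\dots+e_{w_{k-1}})/k\big).$$
Subtract its smallest entry from all entries, and call the result $g_w$.

**Step 2.** Grow a tree of distributions of depth $\lfloor4\eta^{-2}\log L\rfloor$, rooted at the uniform distribution. The *tests* at a node $q$ are the vectors $g_w$ and $\mathbf 1-\ell_q$. Each test $g$ gives a child
$$q'(y)\propto q(y)\big(1-\eta g(y)/2\big).$$

**Step 3.** If $h(q)-B_k(q)\le\varepsilon/2$ at every node, stop and return $Q=\{\ell_q:q\text{ is a node}\}$.

**Theorem 4.2.** *For every loss, Algorithm 1 returns a menu $Q$ such that*
$$E_P(\gamma)\le E_P^Q(\gamma)\le E_P(\gamma)+\varepsilon\qquad\text{for all }m,P,\gamma.$$
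*The size of $Q$, and the number of oracle calls and arithmetic operations, are at most*
$$\big(2N_h(\varepsilon/4)\big)^{C\varepsilon^{-4}\log^2L}.$$

The menu is computed once, without data. Each point of the front is then approximated by the linear program (1), whose solution meets the fairness constraint exactly.

### 4.3 The Hardness Theorem

Let $\mathrm{Size}_h(S,\varepsilon)$ be the size of the smallest Boolean circuit that approximates $E_P(\gamma)$ within $\varepsilon$ on all rational inputs $(P,\gamma)$ of at most $S$ bits. Here $P$ is given as a list of weighted points. The circuit may depend arbitrarily on the loss. A lower bound therefore applies, up to a polynomial, to deterministic and randomized algorithms with unlimited preprocessing of $h$.

We use the following non-uniform version of the Exponential Time Hypothesis of Impagliazzo and Paturi (2001). Constants in results that assume it may depend on its constants.

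**Hypothesis (ETH).** For some $c_1>0$ and all sufficiently large $r$, satisfiability of 3-CNF formulas with at most $r$ clauses requires circuits of size $e^{c_1r}$.

**Theorem 4.3 (Hardness).** *Assume ETH. For every loss,*
$$\mathrm{Size}_h\big(CL^2\Lambda,\;c\varepsilon/\Lambda\big)\ \ge\ N_h(\varepsilon)^{\varepsilon^4/\Lambda^C}-(L/\varepsilon)^C.$$
*This holds already for $\gamma=0$ and $O(L)$ groups, each supported on at most six points.*

The reduction gives each edge of a graph its own group, whose points encode the six proper colourings of that edge. If the graph is 3-colourable, a random permutation of the colours is a perfectly fair representation. Otherwise every perfectly fair representation must mix colours at many vertices. Theorem 3.2 lets us place the points so that the given $h$ detects this mixing.

**Corollary 4.1 (Classification).** *Consider any sequence of losses, one for each $L$.*

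*1. The sample complexity is $\mathrm{poly}(m,L,1/\varepsilon)$ if and only if $N_h(\varepsilon)\le\mathrm{poly}(L,1/\varepsilon)$. It is $\mathrm{poly}(m,L)$ for each fixed $\varepsilon$ if and only if $N_h(\varepsilon)\le\mathrm{poly}(L)$ for each fixed $\varepsilon$.*

*2. Under ETH, the following are equivalent:*

- *(i) $\log N_h(\varepsilon)\le\mathrm{poly}(\log L,1/\varepsilon)$;*
- *(ii) $\log\mathrm{Samp}_h(2,\varepsilon)\le\mathrm{poly}(\log L,1/\varepsilon)$;*
- *(iii) $\log\mathrm{Size}_h(S,\varepsilon)\le\mathrm{poly}(\log (SL),1/\varepsilon)$.*

## 5 Examples

**Proposition 5.1.** *For a sufficiently small fixed accuracy $\varepsilon$ and $L\to\infty$, the following bounds hold. The lower bounds on time assume ETH and omit an additive $\mathrm{poly}(L)$ term.*

| Loss | Samples, two groups | Time, any number of groups |
|---|---|---|
| Misclassification | between $\Omega(L/\log L)$ and $O(L)$ | $\mathrm{poly}(S)$ |
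| Brier score | $L^{\Theta(1/\varepsilon)}$ | at most $\mathrm{poly}(S)\,L^{O(1/\varepsilon)}$ |
| Top-$k$ error, $k\le L/8$ | $(L/k)^{\Theta(k)}$ | between $e^{k/\mathrm{polylog}\,k}$ and $\mathrm{poly}(S)(L/k)^{O(k)}$ |
| Log loss, in nats | $e^{\Theta(L)}$ | between $e^{L/\mathrm{polylog}\,L}$ and $\mathrm{poly}(S)\,e^{O(L)}$ |

The log loss is unbounded, and is handled by clipping. For this loss, the exponential cost of discretizing the simplex cannot be avoided by clustering or by any other method, unless one makes assumptions on the data.

## 6 Conclusions, Limitations, And Future Work

The statistical and computational costs of the Pareto front are both governed by the quantization number of the loss. The number of groups contributes a linear factor to the first and at most a polynomial factor to the second.

The bounds leave some slack. The exponents in Theorems 4.2 and 4.3 differ by powers of $\Lambda/\varepsilon$, so they do not separate polynomial from quasi-polynomial time. Theorem 4.3 also loses a factor $\Lambda$ in accuracy. We avoid this factor for the log loss and top-$k$ error, but do not know whether it can be avoided for every loss. Finally, as in the original question, the Bayes posteriors are given exactly and the representation may use the sensitive attribute.

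# Supplementary Material

## A Proof of Lemma 3.1

If $Z'$ takes values in $Q$, then $\mathbb E\,h(p_{Z'})\le\mathbb E\langle p_{Z'},Z'\rangle=\mathbb E\langle X,Z'\rangle$. This gives the first inequality.

For the second, let $Z'$ be the best action in $Q$ for $p_Z$. It is a function of $Z$, so it is $\gamma$-fair. Its cost is $\mathbb E\langle p_Z,Z'\rangle=\mathbb E\,h(p_Z)+\mathbb E\,R(Q,p_Z)$. ∎

## B Proof of Theorem 3.1

For the left inequality, let $\pi$ be uniform on a packing with gaps above $2\varepsilon$. By (2), each action has regret at most $2\varepsilon$ on at most one of its points. A menu with fewer than $M_h(2\varepsilon)/2$ actions therefore has average regret above $\varepsilon$.

For the right inequality, choose a positive integer $r\le C\Lambda$ with
$$2^r>8(r+1)L\varepsilon^{-2}\log(5/\varepsilon).$$
Set $\delta=\varepsilon/(2r)$, $M=M_h(\delta)$ and $n=2^rM$. We show that $N_h(\varepsilon)\le(r+1)M$.

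**Passing to a sample.** Let $K'\subset K$ be an $\varepsilon/4$-net in the supremum norm, with $|K'|\le(5/\varepsilon)^L$. Fix $\pi$ and draw $x_1,\dots,x_n$ from it. By Hoeffding's inequality and a union bound, the statement
$$\mathbb E_\pi R(Q',p)\le\frac1n\sum_iR(Q',x_i)+\frac\varepsilon4\quad\text{for all menus }Q'\subset K',\ |Q'|\le(r+1)M\tag{3}$$
fails with probability at most $(5/\varepsilon)^{L(r+1)M}e^{-n\varepsilon^2/8}<1$. Fix a sample for which it holds.

**Merging.** Start with $n$ singleton clusters. In round $j=1,\dots,r$, consider the clusters of size $2^{j-1}$. While more than $M$ of them remain, two have means with gap at most $\delta$, and we merge those two.

Each round leaves at most $M$ clusters unmerged, and at the end there are at most $M$ clusters of size $2^r$. So the final partition has at most $(r+1)M$ clusters.

Write $\bar x_I$ for the mean of a cluster $I$, and consider the potential $\sum_I\frac{|I|}nh(\bar x_I)$. Merging clusters $I,I'$ of equal size raises it by $\frac{|I|+|I'|}nJ(\bar x_I,\bar x_{I'})$. Each round thus raises it by at most $\delta$.

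The Bayes actions of the final cluster means form a menu whose average regret on the sample is at most the total increase, which is at most $r\delta=\varepsilon/2$. Rounding these actions to $K'$ adds at most $\varepsilon/4$. By (3), the rounded menu has regret at most $\varepsilon$ under $\pi$. ∎

## C Proofs of Theorems 3.2 and 4.2

**Lemma C.1.** *The tree built in round $k$ of Algorithm 1 has at most $\exp(65k\varepsilon^{-2}\log^2L)$ nodes. For every $p\in\Delta$, some node $q$ satisfies*
$$R(\ell_q,p)\le h(q)-B_k(q)+\varepsilon/2.$$

*Proof.* A node has at most $L^{k-1}+1\le L^k$ children, and the depth is at most $64\varepsilon^{-2}\log L$. So there are at most $2\exp(64k\varepsilon^{-2}\log^2L)$ nodes, which gives the first claim.

Changing one of $k$ labels moves the empirical distribution by at most $1/k$ in total variation. Hence all tests lie in $[0,1]^L$.

Fix $p$ and walk down from the root. If some test at the current node $q$ has $\langle q-p,g\rangle>\eta$, move to the corresponding child $q'$. Since $-\log(1-x)\le x+x^2$ on $[0,1/2]$,
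$$\begin{aligned}
\mathrm{KL}(p\|q')-\mathrm{KL}(p\|q)&=-\sum_yp(y)\log\big(1-\tfrac\eta2g(y)\big)+\log\big(1-\tfrac\eta2\langle q,g\rangle\big)\\
&\le\tfrac\eta2\langle p-q,g\rangle+\tfrac{\eta^2}4<-\tfrac{\eta^2}4.
\end{aligned}$$
The divergence is nonnegative and starts at no more than $\log L$. The walk therefore ends inside the tree, at a node $q$ with
$$\langle q-p,g_w\rangle\le\eta\ \text{ for all }w,\qquad\langle p-q,\ell_q\rangle\le\eta.\tag{4}$$

To compare $B_k(q)$ with $B_k(p)$, change the laws of the $k$ labels from $q$ to $p$ one at a time. Conditionally on the other labels $w$, one change lowers the expectation by $\langle q-p,g_w\rangle/k$. Thus (4) gives $B_k(q)-B_k(p)\le\eta$. Using (4) again, and $h(p)\ge B_k(p)$,
$$R(\ell_q,p)\le h(q)+\eta-B_k(p)\le h(q)-B_k(q)+2\eta.\qquad∎$$

*Proof of Theorem 3.2.* Part (b) follows from Lemma C.1, since the Bayes actions of the nodes form a menu with regret at most $\varepsilon$ at every $p$.

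For (a), fix $q$ and apply Definition 3.1 to the law of $\hat q_k$, obtaining a menu $Q$. Then
$$B_k(q)\ge\mathbb E\min_{\ell\in Q}\langle\hat q_k,\ell\rangle-\varepsilon\ge h(q)-\mathbb E\max_{\ell\in Q}\langle q-\hat q_k,\ell\rangle-\varepsilon.$$
Each variable in the maximum is centred and sub-Gaussian with variance proxy $1/(4k)$. The expected maximum is therefore at most $\sqrt{\log|Q|/(2k)}$. ∎

*Proof of Theorem 4.2.* When the algorithm stops, Lemma C.1 gives $R(Q,p)\le\varepsilon$ for all $p$. Lemma 3.1 then gives the error bound.

By Theorem 3.2(a), $b_h(k)\le\varepsilon/2$ once $k\ge8\varepsilon^{-2}\log N_h(\varepsilon/4)$. The algorithm stops no later than the first such $k\ge 1$. The work at each node, including the evaluation of $B_k$, is $L^{O(k)}$. The bound on the number of nodes completes the proof. ∎

## D Proof of Theorem 4.1

### D.1 The upper bound

The function $R(Q,p)$ is continuous on the compact set $K^N\times\Delta$. By Definition 3.1 and the minimax theorem, there is a distribution $\omega$ on menus of size at most $N$ with $\mathbb E_{Q\sim\omega}R(Q,p)\le\varepsilon$ for every $p$. Averaging Lemma 3.1 gives
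$$E_P(\gamma)\le\mathbb E_\omega E_P^Q(\gamma)\le E_P(\gamma)+\varepsilon\qquad\text{for all }P,\gamma.\tag{5}$$
Our estimator is $\mathbb E_\omega E^Q_{\hat P}(\gamma)$, where $\hat P$ is the empirical law of the $n$ samples.

Fix $Q$. If the law of $Z$ in group $a$ is prescribed to be $\nu_a$, the least cost in that group is an optimal transport cost. By Kantorovich duality it equals
$$\max_{\psi_a\in\mathbb R^Q}\Big\{\mathbb E_{P_a}\min_{\ell\in Q}\big(\langle X,\ell\rangle-\psi_a(\ell)\big)+\langle\nu_a,\psi_a\rangle\Big\}.$$
Since the costs lie in $[0,1]$, a maximiser can be taken with oscillation at most $1$. After adding a constant, it satisfies $\langle\nu_a,\psi_a\rangle=0$ and $\|\psi_a\|_\infty\le1$.

Put $f_\psi(a,x)=\min_{\ell\in Q}(\langle x,\ell\rangle-\psi_a(\ell))$. Then
$$E_P^Q(\gamma)=\inf_\nu\ \max_\psi\ \mathbb E_Pf_\psi.$$
Here $\nu$ ranges over $m$-tuples with pairwise distances at most $\gamma$, and $\psi\in[-1,1]^{m\times Q}$ satisfies $\langle\nu_a,\psi_a\rangle=0$ for all $a$. Groups of weight zero impose no restriction, since they can copy another group's $\nu_a$. Neither range depends on $P$, so
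$$\sup_\gamma|E_P^Q(\gamma)-E^Q_{\hat P}(\gamma)|\le\sup_{\psi\in[-1,1]^{m\times Q}}|\mathbb E_Pf_\psi-\mathbb E_{\hat P}f_\psi|.$$

The functions $f_\psi$ are uniformly bounded and 1-Lipschitz in $\psi$ for the supremum norm. They have $u$-covers of size $(3/u)^{mN}$ for $u\le1$. Dudley's entropy bound shows that the right side has expectation at most $C\sqrt{mN/n}$. Averaging over $\omega$, and using Markov's inequality and (5), proves (a). ∎

### D.2 The lower bound from a packing

Write $\Gamma_P=E_P(0)-\mathbb E\,h(X)$ for the price of perfect fairness. For every representation,
$$\mathbb E\,h(p_Z)-\mathbb E\,h(X)=\mathbb E\,R(\ell_{p_Z},X).\tag{6}$$

We use the following case of the lower bound for tolerant uniformity testing.

**Fact D.1** (Canonne et al., 2022, Theorem 1.1 and Corollary 3.2). *There is a constant $\tau_0\in(0,1)$ such that the following holds for all large $D$ and all $0<\eta\le\tau_0/16$. Deciding with probability $4/5$ whether a distribution on $D$ points is within $\eta$ of uniform, or at least $\tau_0$ away, in total variation, requires $c\eta D/\log D$ samples.*

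Let $p_1,\dots,p_M$ have pairwise gaps above $\delta$, and let $U$ be uniform on them. Given an unknown distribution $w$ on $[m-1]\times\{p_1,\dots,p_M\}$, define $P$ as follows. With probability $1/2$, draw $(A,X)$ from $w$. Otherwise set $A=m$ and draw $X$ from $U$. Samples from $P$ can be simulated from samples from $w$.

Let $\bar w$ be the first marginal of $w$, and put
$$\tau=\|w-\bar w\otimes U\|_{TV}=\sum_{a<m}\bar w_a\|P_a-U\|_{TV}.$$
We claim that
$$\delta\tau\le\Gamma_P\le\tau/2.\tag{7}$$

For the upper bound, let $Z$ have law $U$ in every group, maximally coupled with $X$. The action $\ell_Z$ has zero regret unless $Z\ne X$, which has probability $\tau/2$.

For the lower bound, let $Z$ be perfectly fair and fix $a<m$ with $\bar w_a>0$. Since $Z$ has the same law in groups $a$ and $m$, we can glue the two conditional laws of $(X,Z)$ along $Z$. This gives a triple $(X',Z,X'')$ with $X'\sim P_a$ and $X''\sim U$. By (2),
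$$\tfrac12\mathbb E\big[R(\ell_{p_Z},X')+R(\ell_{p_Z},X'')\big]\ge\delta\,\mathbb P(X'\ne X'')\ge\delta\|P_a-U\|_{TV}.$$
Averaging with weights $\bar w_a$ and using (6) proves (7).

Now take $\eta=\delta\tau_0/16$. The triangle inequality and (7) give two cases.

- If $w$ is within $\eta$ of uniform, then $\bar w$ is within $\tau_0/16$ of uniform and $\tau\le2\eta$. So $\Gamma_P\le\delta\tau_0/16$.
- If $w$ is at least $\tau_0$ from uniform, then either $\bar w$ is at least $\tau_0/2$ from uniform, or $\tau\ge\tau_0/2$ and $\Gamma_P\ge\delta\tau_0/2$.

With $C(m+\delta^{-2})$ samples we can estimate $\bar w$ within $\tau_0/8$ and $\mathbb E\,h(X)$ within $\delta\tau_0/16$, with probability $0.9$. An estimate of $E_P(0)$ within $\delta\tau_0/16$ then separates the two cases.

Fact D.1 with $D=(m-1)M$ gives the first inequality in (b). For bounded $D$ that inequality is trivial. The second follows by taking $\delta=c\varepsilon/\Lambda$ and $M=\lceil N/(C\Lambda)\rceil$, as Theorem 3.1 permits. ∎

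### D.3 The lower bound at fixed accuracy

Say that $\ell$ *serves* $p$ if $R(\ell,p)\le\varepsilon/2$, and set $\beta=\log(2/\varepsilon)/(N-1)$.

There is a distribution $\pi$ of which every action serves mass at most $\beta$. Otherwise, for any distribution, we could repeatedly choose an action that serves a $\beta$ fraction of the unserved mass. After $N-1$ choices at most $\varepsilon/2$ of the mass would remain. This would give $N_h(\varepsilon)\le N-1$.

Let $s=\lfloor1/(100\beta)\rfloor\ge cN/\log(2/\varepsilon)$, and give all groups equal weight. We compare two data distributions.

- In $P^0$, every group has law $\pi$. Then $Z=X$ is perfectly fair, so $E_{P^0}(0)=\mathbb E_\pi h$.
- In the random distribution $P^1$, each group is uniform on its own list of $s$ independent draws from $\pi$.

A fixed action serves some point of a given list with probability at most $1/100$. It does so for at least half of the lists with probability at most $2^m100^{-m/2}=5^{-m}$. Take a union bound over the net $K'$ of Section B. With probability at least $0.99$, every $\ell\in K$ then has regret above $\varepsilon/4$ on all points of at least half of the lists.

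Given a perfectly fair $Z$, the group is still uniform. So (6) yields $\Gamma_{P^1}\ge\varepsilon/8$ on this event. Also $\mathbb E_{P^1}h(X)\ge\mathbb E_\pi h-\varepsilon/32$ with probability at least $0.99$, by Hoeffding's inequality. Hence, with probability at least $0.98$,
$$E_{P^1}(0)\ge E_{P^0}(0)+3\varepsilon/32.$$

An estimator with accuracy $\varepsilon/32$ thus distinguishes the two experiments with advantage above $1/2$. But $n$ samples from them can be coupled to agree unless the same position of the same list is drawn twice. This has probability at most $n^2/(2ms)$. Therefore $n\ge\sqrt{ms}$, which proves (c). ∎

## E Proof of Theorem 4.3

We start from gap colouring. The next statement combines the quasi-linear PCP theorem (Ben-Sasson and Sudan, 2008; Dinur, 2007) with the linear-size gap-preserving reductions to bounded-occurrence satisfiability (Papadimitriou and Yannakakis, 1991) and bounded-degree colouring (Bogdanov et al., 2002). Adding disjoint copies and isolated vertices makes the number of vertices exact.

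**Fact E.1.** *There are constants $d\in\mathbb N$, $\kappa\in(0,1)$ and $C_0$ with the following property. For large $r$ and any $n\ge r\log^{C_0}r$, a 3-CNF formula with at most $r$ clauses can be mapped in time $\mathrm{poly}(n)$ to a graph on $[n]$ of maximum degree at most $d$. If the formula is satisfiable, the graph is 3-colourable. Otherwise every 3-colouring has at least $\kappa n$ monochromatic edges.*

Call a graph with the last property *far*. Fix the parameters
$$\theta=\frac1{2d},\quad\beta=\frac\kappa d,\quad t=\Big\lceil\frac{\log(4L/\varepsilon^2)}{\beta\theta}\Big\rceil,\quad g=\frac\varepsilon{4t},\quad s=\Big\lceil\frac{96\log(2d+1)}{g^2}\Big\rceil.$$
Then $t\le C\Lambda$, $g\ge c\varepsilon/\Lambda$ and $s\le C\Lambda^2/\varepsilon^2$.

A *profile* $\lambda$ assigns to each $u\in[n]$ a distribution $\lambda_u$ on three colours, with entries that are multiples of $\theta$. It is *pure* if every $\lambda_u$ is a point mass. It is *mixed* if $\max_i\lambda_{u,i}\le1-\theta$ for at least $\beta n$ vertices. Given points $v_{u,i}\in\Delta$, for $u\in[n]$ and $i\in[3]$, write
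$$p_\lambda=\frac1n\sum_{u,i}\lambda_{u,i}v_{u,i}.$$

### E.1 Every loss detects mixing

**Lemma E.1.** *Let $1\le n\le c(\varepsilon/\Lambda)^4\log N_h(\varepsilon)$. There are rational points $v_{u,i}\in\Delta$, with a common denominator at most $(L/\varepsilon)^C$, and a number $\Phi$, such that*
$$h(p_\lambda)\le\Phi+g/8\ \text{ for all pure }\lambda,\qquad h(p_\lambda)\ge\Phi+3g/4\ \text{ for all mixed }\lambda.$$

*Proof.* Set $k=ns$. For small enough $c$ we have $65k\varepsilon^{-2}\log^2L<\log N_h(\varepsilon)$. By Theorem 3.2(b), there is a $q$ with
$$B_k(q)<h(q)-\varepsilon/2.\tag{8}$$

**Choosing a scale.** For a distribution $D$ on $\Delta$, let $\Phi(D)$ be the expectation of $h$ at the average of $k$ independent draws from $D$. Let $D'$ be the law of $(1-\theta)\xi+\theta\xi'$, where $\xi,\xi'\sim D$ are independent.

Let $D_0$ be the law of $e_y$ for $y\sim q$, and define the mixtures
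$$D_{j+1}=(1-\beta)D_j+\beta D_j'.$$
All these laws have mean $q$. Their variances $V_j=\mathbb E_{D_j}\|\xi-q\|_2^2$ satisfy $V_0\le1$ and
$$V_{j+1}=\big(1-2\beta\theta(1-\theta)\big)V_j\le(1-\beta\theta)V_j.$$
So $V_t\le\varepsilon^2/(4L)$. By the Lipschitz property and Cauchy–Schwarz,
$$\Phi(D_t)\ge h(q)-\tfrac12\sqrt{LV_t}\ge h(q)-\varepsilon/4.$$
Since $\Phi(D_0)=B_k(q)$, inequality (8) shows that some $j<t$ has
$$\Phi(D_{j+1})\ge\Phi(D_j)+g.\tag{9}$$
Put $D=D_j$ and $\Phi=\Phi(D)$.

**Choosing the points.** Draw $\xi_{u,i,z}\sim D$ independently for $u\in[n]$, $i\in[3]$ and $z\in[s]$, and set $v_{u,i}=\frac1s\sum_z\xi_{u,i,z}$. These points have common denominator $s(2d)^t\le(L/\varepsilon)^C$.

For a fixed profile, $p_\lambda$ is the average of the $k$ independent points
$$\zeta_{u,z}=\sum_i\lambda_{u,i}\,\xi_{u,i,z}\in\Delta.$$
Changing one of them changes $h(p_\lambda)$ by at most $1/k$. McDiarmid's inequality gives
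$$\mathbb P\big(|h(p_\lambda)-\mathbb E\,h(p_\lambda)|>g/8\big)\le2e^{-kg^2/32}\le2(2d+1)^{-3n}.$$
There are at most $(2d+1)^{2n}$ profiles. So for some outcome, every $h(p_\lambda)$ is within $g/8$ of its expectation. We use that outcome.

For a pure profile the expectation is exactly $\Phi$. It remains to show that it is at least $\Phi+7g/8$ for a mixed one.

**Mixed profiles.** Let $f$ be concave and let $\xi_1,\xi_2,\xi_3\sim D$ be independent. The function $\mu\mapsto\mathbb Ef(\sum_i\mu_i\xi_i)$ is concave and symmetric on the distributions on three colours. It is therefore always at least $\mathbb E_Df$.

The set $\{\mu:\max_i\mu_i\le1-\theta\}$ is the convex hull of the permutations of $(1-\theta,\theta,0)$. On this set the function is thus at least $\mathbb E_{D'}f$.

Let $\Psi(b)$ be the expectation of $h$ at the average of $k$ independent points, of which $b$ have law $D'$ and the rest have law $D$. The function $\Psi$ is $1/k$-Lipschitz. Apply the two bounds above to one summand at a time, conditioning on the others. They show that $\Psi$ is nondecreasing, and that a mixed profile has
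$$\mathbb E\,h(p_\lambda)\ge\Psi(b)\quad\text{for some integer }b\ge\beta k.$$
If $W$ is binomial with parameters $k$ and $\beta$, then
$$\Phi(D_{j+1})=\mathbb E\,\Psi(W)\le\Psi(b)+\frac{\mathbb E|W-\beta k|}k\le\Psi(b)+\frac1{2\sqrt k}\le\Psi(b)+\frac g8.$$
Together with (9), this gives $\mathbb E\,h(p_\lambda)\ge\Phi+7g/8$. ∎

### E.2 Fairness forces mixing

Given points $v_{u,i}$ and a graph $G$ on $[n]$ of maximum degree at most $d$, define a data distribution $P_G$ with the following groups.

- Each vertex $u$ is a group of weight $(1-\theta\deg u)/n$. In it, $X=v_{u,i}$ for a uniform colour $i$.
- Each edge $uu'$ is a group of weight $2\theta/n$. In it, $X=(v_{u,i}+v_{u',i'})/2$ for a uniform ordered pair of distinct colours $(i,i')$.

The weights sum to one.

**Lemma E.2.** *Let $h$ be any continuous concave function on $\Delta$. If $G$ is 3-colourable, then $E_{P_G}(0)\le\max_{\lambda\text{ pure}}h(p_\lambda)$. If $G$ is far, then $E_{P_G}(0)\ge\min_{\lambda\text{ mixed}}h(p_\lambda)$.*

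*Proof.* Let $\chi$ be a proper colouring. Draw a uniform permutation $Z$ of the colours, independently of $A$. Let $X$ be the point of group $A$ specified by the colouring $Z\circ\chi$.

This colouring is uniform on each vertex, and uniform over the six proper pairs on each edge. So $(A,X)\sim P_G$, and the conditional law of $Z$ given $(A,X)$ defines a perfectly fair representation. Each of its posteriors is $p_\lambda$ for a pure profile. This proves the first claim.

Now let $G$ be far, and let $Z$ be perfectly fair. Since $Z$ is independent of $A$,
$$p_Z=\sum_a\alpha_a\,\mathbb E[X\mid Z,A=a].$$
This is a convex combination of points $\sum_a\alpha_ax_a$, where each $x_a$ is selected from the support of group $a$. By concavity, it suffices to show that every such point is $p_\lambda$ for a mixed profile.

The selections of the vertex groups form a colouring $\chi$. Define $\lambda_u$ by giving weight $1-\theta\deg u\ge1/2$ to $\chi(u)$, and weight $\theta$ to the colour that each incident edge selects for $u$. Then $\sum_a\alpha_ax_a=p_\lambda$.

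Every edge selects two distinct colours. An edge that is monochromatic under $\chi$ therefore disagrees with $\chi$ at some endpoint $u$, and there $\max_i\lambda_{u,i}\le1-\theta$. There are at least $\kappa n$ such edges, and so at least $\kappa n/d=\beta n$ such vertices. ∎

### E.3 Completing the proof

Let $n=\lfloor c(\varepsilon/\Lambda)^4\log N_h(\varepsilon)\rfloor$. If $n$ is bounded by a constant, the theorem is trivial for large $C$. Since $N_h(\varepsilon)\le(2/\varepsilon)^L$, we have $n\le L$. Thus $P_G$ has $O(L)$ groups and a description of at most $CL^2\Lambda$ bits.

By Lemmas E.1 and E.2, an estimate of $E_{P_G}(0)$ within $g/4$ is at most $\Phi+3g/8$ when $G$ is colourable. It is at least $\Phi+g/2$ when $G$ is far.

Hard-wire the points $v_{u,i}$ and a rational threshold between these values, and compose with Fact E.1. A circuit of size $T$ for the front then gives a circuit of size $T+(L/\varepsilon)^C$ for satisfiability with $r=\lfloor n/\log^{C_0}n\rfloor$ clauses.

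Since $\log n\le\Lambda$, we have $r\ge c\,\varepsilon^4\Lambda^{-4-C_0}\log N_h(\varepsilon)$. ETH gives $T+(L/\varepsilon)^C\ge e^{c_1r}$. As $\Lambda\ge\log4>1$, the constants can be absorbed into the power of $\Lambda$. ∎

## F Additional Proofs

*Proof of Corollary 4.1.* Theorem 4.1(a) gives all the upper bounds on samples. Conversely, Theorem 4.1(b) with $m=2$ gives
$$c\sqrt N\le\frac N{\log(2N)}\le\frac{C\Lambda^2}\varepsilon\Big(\mathrm{Samp}_h(2,c\varepsilon/\Lambda)+\frac{\Lambda^2}{\varepsilon^2}\Big).$$
This proves the first claim of part 1, and the equivalence of (i) and (ii). The claim at fixed accuracy follows from Theorem 4.1(c) with $m=\lceil CL/\varepsilon^2\rceil$.

If (i) holds, hard-wire the menu of Theorem 4.2 for accuracy $\varepsilon/2$, with entries rounded within $\varepsilon/4$. Solving (1) in polynomial time gives (iii). If (iii) holds, Theorem 4.3 gives $\varepsilon^4\Lambda^{-C}\log N_h(\varepsilon)\le\mathrm{poly}(\log L,1/\varepsilon)$, which is (i). ∎

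*Proof of Proposition 5.1.* In each case we give a menu with small regret at every point, and a packing. The upper bounds then follow from (1) and Theorem 4.1(a), and the sample lower bounds from Theorem 4.1(b).

A random $k$-subset of $[L]$ meets a fixed one in more than $k/2$ points with probability at most $2^k(k/L)^{k/2}$. A maximal family of $k$-subsets with pairwise intersections at most $k/2$ therefore has at least $(L/4k)^{k/2}$ members. Let $\mathcal F_k$ be the set of uniform distributions on its members.

**Misclassification.** There are $L$ actions, and the vertices of $\Delta$ have pairwise gaps $1/2$.

**Top-$k$ error.** There are $\binom Lk$ actions, and the gaps in $\mathcal F_k$ are at least $1/4$.

**Brier score.** The actions are $y\mapsto\|e_y-q\|_2^2/2$ for $q\in\Delta$. The regret at $p$ is $\|p-q\|_2^2/2$, and $J(p,p')=\|p-p'\|_2^2/8$. Since $\mathbb E\|\hat p_k-p\|_2^2\le1/k$, the at most $L^k$ empirical distributions give a menu with regret at most $1/(2k)$. The gaps in $\mathcal F_k$ are at least $1/(8k)$. In each bound we take $k=\Theta(1/\varepsilon)$.

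**Log loss.** Let $H$ be the entropy. Fix $\eta\le1/32$ and put $B=\log(L/\eta)$. Let $h$ be the Bayes risk of the clipped actions
$$y\mapsto-B^{-1}\log\big((1-\eta)q(y)+\eta/L\big),\qquad q\in\Delta.$$
These lie in $[0,1]^L$, and $H\le Bh\le H+2\eta$. So the fronts of $H$ and $Bh$ differ by at most $2\eta$.

For any $p$, the distribution $q(y)\propto\lceil Lp(y)/\eta\rceil$ satisfies $q\ge p/(1+\eta)$. There are at most $(C/\eta)^L$ such distributions, and their actions form a menu with regret at most $3\eta/B$. Taking $\eta=c\varepsilon$ gives the upper bounds.

The entropy gaps in $\mathcal F_{\lfloor L/8\rfloor}$ are at least $(\log2)/2$, so $M_h(1/(4B))\ge e^{cL}$. By Theorem 4.1(b), the front of $Bh$ requires $e^{\Omega(L)}$ samples at an absolute constant accuracy. Taking $\eta$ much smaller than this constant gives the same bound for $H$.

**Lower bounds on time.** Apply Lemma E.2 with the $v_{u,i}$ equal to $3n$ distinct vertices of $\Delta$. Then
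$$H(p_\lambda)=\log n+\frac1n\sum_uH(\lambda_u),$$
which separates pure from mixed profiles by a constant.

The top-$n$ error of $p_\lambda$ is zero for pure profiles. The mixed profiles constructed in Lemma E.2 have $\max_i\lambda_{u,i}\ge1/2$ at every vertex, so their top-$n$ error is $\frac1n\sum_u(1-\max_i\lambda_{u,i})\ge\beta\theta$.

Fact E.1 and ETH, with $n=\lfloor L/3\rfloor$ and $n=k$ respectively, give the stated bounds. ∎
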